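# The Critical SNR of Over-the-Air Federated Learning with Local Model Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning, edge devices may transmit gradients, model differences, or local models. The last option, AirFedModel, needs no memory at the edge server but has been reported to diverge. We ask how large the signal-to-noise ratio (SNR) must be for *some* learning-rate schedule to prevent this. With diminishing learning rates, no finite SNR suffices. With conventional short steps, the critical SNR is linear in the condition number $\kappa$. Over all schedules, we show that it is $\Theta(\kappa^{3/4})$ for least squares with one local update and bounded gradient dissimilarity. Local updates raise the exponent: for fixed $E\ge2$ updates per round, the critical SNR is $\Theta(\kappa^{1-1/(4E)})$ if the devices share a Hessian, and $\Theta(\kappa)$ if they need not. For a shared Hessian we also determine, up to constant factors, the smallest model error that any schedule attains.

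## I. Introduction

Over-the-air computation lets the edge devices of a federated learning (FL) system transmit simultaneously, so that the wireless channel adds up their local information [2]. The price is receiver noise in every aggregate. To limit it, the devices scale their signals up to the power budget, which makes the aggregation error proportional to the size of what is sent [3].

The choice of signal therefore matters. Transmitting gradients or model differences gives convergence at a fixed SNR [1], [3]–[5], but the server must keep the previous global model. Transmitting local models removes this need. For that choice, Wei and Shen [4] recover the error-free rate when the SNR grows quadratically with the round index. Zhu et al. [1] study it at a fixed SNR under the name AirFedModel. Assuming bounded local models, they obtain an upper bound that does not vanish. They observe divergence in experiments and leave low-SNR guarantees as a research direction.

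The learning rate is the natural remedy, because longer steps make more progress per noisy round. Chebyshev step sizes accelerate gradient descent on quadratics [6], and suitable orderings keep them stable under *additive* perturbations [7]–[9]. Long steps also help beyond quadratics [11] and with stochastic gradients [12]. Tsai et al. [13] bound the sum of the steps of a convergent schedule in terms of its largest step. For constant parameters, sharp bounds on the amplification of additive white noise are known [14].

These results do not cover AirFedModel, whose noise is proportional to the norm of the iterate. A long step amplifies the noise of the previous round. This enlarges the transmitted model, and hence the noise of the current round. The feedback raises a question that, to our knowledge, has not been asked: *what is the lowest SNR at which some learning-rate schedule keeps AirFedModel stable?*

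### A. Main Contributions

We state the results in terms of the effective SNR $\Gamma=N^2\,\mathsf{SNR}$, where $N$ is the number of devices.

- We determine the critical SNR over all schedules in the cases listed in Table I, with no logarithmic gaps. In each lower bound, a single instance defeats every schedule.
- We determine the minimax model error. For identical devices and one local update it is of order $\min\{1,\kappa\Gamma^{-4/3}+\sqrt\kappa\,\Gamma^{-1}\}$. Short steps cannot beat the order $\min\{1,\kappa/\Gamma\}$.
- We show that local updates lower the critical SNR of short steps, but raise the exponent of the critical SNR of the best schedule.

**Table I. Critical effective SNR of AirFedModel, for fixed $E$ and large $\kappa$**

| Local losses | Learning rates | Local updates | Critical $\Gamma$ | Result |
|---|---|---|---|---|
| Smooth | Diminishing | $E\ge1$ | $\infty$ | Proposition 1 |
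| Smooth, strongly convex | At most $2/L$ | $E\ge1$ | $\Theta(\kappa/E)$ | Proposition 1 |
| Least squares, common Hessian | Arbitrary | $E\ge1$ | $\Theta(\kappa^{1-1/(4E)})$ | Theorem 1 |
| Least squares, bounded dissimilarity | Arbitrary | $E=1$ | $\Theta(\kappa^{3/4})$ | Corollary 2 |
| Smooth, strongly convex | Arbitrary | $E\ge2$ | $\Theta(\kappa)$ | Theorem 3 |

### B. Organization and Notation

Section II collects two polynomial tools, and Section III gives the system model. Section IV contains the main results, and Section V treats different local Hessians. Sections VI and VII give a discussion and conclusions. Proofs are in the appendices.

**Notation.** The norm $\|\cdot\|$ is Euclidean. Unless stated otherwise, the constants $c$, $C$ and those in $\Theta(\cdot)$ and $\mathcal O(\cdot)$ are positive and depend only on $E$. Throughout, $\kappa$ is assumed to exceed such a constant.

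## II. Preliminaries

### A. Polynomial Extrapolation

Let $0\le\omega\le1/2$. The *nodes of order $M$ on $[\omega,1]$* are
$$\lambda_j=\frac{1+\omega}2-\frac{1-\omega}2\cos\frac{j\pi}M,\qquad j=0,\dots,M.$$
The lower bounds use a weighted form of Chebyshev's classical growth estimate.

**Lemma 1.** *For every $x>0$ with $x\ge\omega$ there is a probability vector $(\rho_j)$ such that every real polynomial $q$ of degree at most $M$ satisfies*
$$|q(-x)|\le e^{4M\sqrt x}\sum_{j=0}^M\rho_j|q(\lambda_j)|.$$

### B. Ordered Chebyshev Steps

The *product* of a list of rates $g_k$ is the polynomial $\prod_k(1-g_k\lambda)$. For $g\ge1$ put $g^\pm=2g\pm2\sqrt{g^2-g}$, and define lists by concatenation:
$$\mathcal S_0(g)=(g),\qquad \mathcal S_j(g)=\big(\mathcal S_{j-1}(g^+),\ \mathcal S_{j-1}(g^-)\big).$$
For $K=2^J\ge2$, the *core list* is
$$(g_1,\dots,g_{K-1})=\big(\mathcal S_{J-1}(1),\mathcal S_{J-2}(1),\dots,\mathcal S_0(1)\big).$$
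The recursive ordering is due to Lebedev and Finogenov [7]. The next lemma is a variant of their estimates and of those in [9]. We prove it because we need the dependence on $\lambda$ in part (iii).

**Lemma 2.** *The core list has sum $(K^2-1)/3$. Let $\lambda\in[0,1]$ and $\psi(\lambda)=\min\{1,K^2\lambda\}$.*

*(i) The product of the whole list lies in $[0,1-\psi(\lambda)/5]$.*

*(ii) The product of any suffix has modulus at most $1$.*

*(iii) The product of any run of consecutive entries has modulus at most $\max\{1,3g\lambda\}$, where $g$ is the largest entry of the run.*

Both lemmas are proved in Appendix A.

## III. System Model

### A. FL over Wireless Networks

There are $N\ge2$ devices with local losses $F_n:\mathbb R^d\to\mathbb R$, and the global loss is $F=\frac1N\sum_nF_n$. We normalize the smoothness constant to $L=1$, put $\mu=1/\kappa$, and write $\theta^*$ for the minimizer of $F$. We use two classes of instances, each containing all dimensions $d$.

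**Assumption 1 (Smoothness and Strong Convexity).** Every $F_n$ is $1$-smooth and $\mu$-strongly convex.

**Assumption 2 (Least Squares with a Common Hessian).** $F_n(\theta)=\frac12\theta^{\mathsf T}H\theta-b_n^{\mathsf T}\theta$, with $\mu I\preceq H\preceq I$.

Assumption 2 allows arbitrary local minimizers. Among quadratics satisfying Assumption 1, it is the case $\beta_1=1$ of the bounded gradient dissimilarity assumption of [1].

### B. AirFedModel

A *schedule* is a deterministic sequence of learning rates $\eta_t\ge0$. In round $t\ge1$, device $n$ starts from the global model $\theta^{t-1}$ and takes $E$ gradient steps with rate $\eta_t$, reaching $z_n^t$. It transmits $\sqrt{\beta^t}z_n^t/N$, using the denoising factor of [1],
$$\beta^t=\frac{dP_0N^2}{\max_n\|z_n^t\|^2}.$$
We take unit channel gains and Gaussian noise of variance $\sigma_w^2$ per coordinate, so $\mathsf{SNR}=P_0/\sigma_w^2$. The server divides the received signal by $\sqrt{\beta^t}$ and broadcasts it. With $\nu=1/\Gamma$,
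$$\theta^t=\bar z^t+\sqrt{\frac\nu d}\,\max_n\|z_n^t\|\;\xi^t,\qquad \bar z^t=\frac1N\sum_nz_n^t,\tag{1}$$
where the $\xi^t\sim\mathcal N(0,I_d)$ are independent. The mean square error (MSE) of the aggregation is $\nu m_t$, where
$$m_t=\mathbb E\max_n\|z_n^t\|^2.$$

**Definition 1 (Critical SNR).** A run is *stable* if $\sup_t\mathbb E\|\theta^t\|^2<\infty$. It *diverges* if $\mathbb E\|\theta^t\|^2$ tends to infinity at least exponentially fast. A schedule *stabilizes* a class if the run is stable for every instance and every initial model. The *critical SNR* of the class is the infimum of the values of $\Gamma$ at which some schedule stabilizes it.

Under Assumption 1, stability is equivalent to a bounded expected optimality gap.

Put $e^t=\theta^t-\theta^*$, $Y_t=\mathbb E\|e^t\|^2$, and
$$p_{s,t}(\lambda)=\prod_{s<u\le t}(1-\eta_u\lambda),\qquad W_{s,t}=\frac1d\operatorname{tr}\,p_{s,t}(H)^{2E}.$$
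Under Assumption 2 we have $\bar z^t-\theta^*=(I-\eta_tH)^Ee^{t-1}$. The noise terms in (1) are isotropic martingale differences, so
$$Y_t=\mathbb E\|p_{0,t}(H)^Ee^0\|^2+\nu\sum_{s=1}^tW_{s,t}\,m_s.\tag{2}$$

## IV. Convergence Analysis for AirFedModel

### A. Conventional Learning Rates

**Proposition 1 (Diminishing and Short Steps).**

*(a) Let the $F_n$ be $1$-smooth, not necessarily convex, and let $\eta_t\to0$. At every finite $\Gamma$ the run diverges, unless $m_t=0$ for all large $t$.*

*(b) The schedule $\eta_t=1$ stabilizes the class of Assumption 1 if $\Gamma\ge\kappa/(2E)$. No schedule with $\sup_t\eta_t\le2$ stabilizes the class of Assumption 2 if $\Gamma\le\kappa/(8E)$.*

*Proof.* See Appendix B.

**Remark 1.** By part (a), the bounded-model hypothesis used in [1] fails under learning rate decay, except in trivial cases. We therefore assume no bound on models or gradients.

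### B. Arbitrary Learning Rates

#### 1) Main Results and Analysis

**Theorem 1 (Critical SNR with a Common Hessian).** *The critical SNR under Assumption 2 is $\Theta(\kappa^{1-1/(4E)})$. More precisely:*

*(a) If $\Gamma\ge C\kappa^{1-1/(4E)}$, the class is stabilized by a periodic schedule that depends only on $\kappa$, $\Gamma$ and $E$.*

*(b) There is a Hessian $H$ such that, for $\Gamma\le c\kappa^{1-1/(4E)}$, any $b_n$ and any schedule, the run diverges unless $m_t=0$ for all $t$.*

*Proof.* See Appendix C for (a) and Appendix D for (b).

We next ask how accurate the model can become. Let $\mathcal Q_\zeta$ consist of the instances of Assumption 2 with $\|\theta^*\|\le1$ and $\max_n\|\nabla F_n(\theta^*)\|\le\zeta$. Start from $\theta^0=0$, and define
$$G=\min\big\{\kappa^{1/2},\ \Gamma^{1/(4E-1)},\ \zeta^{-2/(4E-1)}\big\}.\tag{3}$$

**Theorem 2 (Minimax Model Error).** *For $\Gamma\ge1$ and $0\le\zeta\le1$,*
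$$\inf_{T\ge0,\ (\eta_t)}\ \sup_{\mathcal Q_\zeta}\ \mathbb E\|\theta^T-\theta^*\|^2=\Theta\Big(\min\Big\{1,\frac{\kappa}{\Gamma G}\Big\}\Big).$$
*The lower bound holds on one instance, simultaneously for all $T$ and all schedules.*

*Proof.* See Appendices C and E.

**Remark 2.** The following heuristic explains the exponents and is not used in the proofs. A Chebyshev schedule with average rate $K$ takes a step of size about $K^2$ once every $K$ rounds. That round multiplies the power of the preceding noise by $K^{4E}$, and the channel returns a fraction $\nu$ of the result in all directions. The flattest direction thus receives relative noise $\nu+\nu^2K^{4E-1}$ per round, and contracts at rate $K/\kappa$. The best ratio occurs at $K\approx\Gamma^{1/(4E-1)}$, and contraction then dominates when $\Gamma\gtrsim\kappa^{1-1/(4E)}$.

To attain this balance, a long step must not amplify the accumulated noise of many earlier rounds, and its overshoot must not last. We arrange both by padding. For $k=1,\dots,K-1$, put $\ell_k=\lceil g_k/K\rceil$ and replace the core entry $g_k$ by
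$$\underbrace{1,\dots,1}_{\ell_k},\ g_k,\ \underbrace{1,\dots,1}_{\ell_k}.\tag{4}$$
The resulting list has length $P\le2K/3+3(K-1)<4K$, and the schedule repeats it. Damping a long step by many short ones is a known device, used for example in [10].

The analysis needs only (2) and a bound of the form
$$m_t\le A\big(1+\zeta^2\eta_t^{2E}+Y_{t-1}+Y_t\big)\qquad\text{whenever }\eta_t\ge1.\tag{5}$$

**Lemma 3 (Contraction over One Period).** *Suppose that (2) and (5) hold, with $A\ge1$ and $\zeta\le1$. Put $B=A(16+4A)$ and $c_0=1/(40\cdot4^EB)$, and assume*
$$K^2\le\kappa,\qquad \nu K^{4E-1}\le c_0,\qquad \nu\kappa\le c_0K.\tag{6}$$
*Then one period of (4), started from any random model with $Y_0<\infty$, gives*
$$Y_P\le\Big(1-\frac{K^2}{10\kappa}\Big)Y_0+2B\nu K\big(1+\zeta^2K^{4E-1}\big).$$

*Proof.* See Appendix C.

#### 2) Case Study

Setting $E=1$ and $\zeta=0$ in Theorem 2 gives the following.

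**Corollary 1 (Identical Devices with a Single Local Update).** *The minimax model error is of order*
$$\begin{cases}1,&1\le\Gamma\le\kappa^{3/4},\\ \kappa\,\Gamma^{-4/3},&\kappa^{3/4}\le\Gamma\le\kappa^{3/2},\\ \sqrt\kappa\,\Gamma^{-1},&\Gamma\ge\kappa^{3/2}.\end{cases}$$

**Remark 3.** Schedules with $\eta_t\le2$ have worst-case error at least $c\min\{1,\kappa/\Gamma\}$ (Appendix E, Step 1). Thus $G$ measures the gain from scheduling. At $\Gamma=\kappa$, short steps leave a constant error, while the optimum in Corollary 1 is of order $\kappa^{-1/3}$. In the middle regime, each additional 3 dB of power reduces the error bound by 4 dB, because higher power also permits longer steps.

## V. Variants with Different Local Hessians

### A. Single Local Update

For $E=1$, averaging the local models performs a gradient step on $F$, so the local Hessians need not agree.

**Corollary 2 (Bounded Gradient Dissimilarity).** *Let $E=1$ and fix $\beta_1\ge2$. Replace Assumption 2 by the class of quadratic losses that satisfy Assumption 1 and*
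$$\max_n\|\nabla F_n(\theta)\|^2\le\zeta^2+\beta_1\|\nabla F(\theta)\|^2\qquad\text{for all }\theta.$$
*Then Theorem 1 (with $\zeta$ arbitrary) and Theorem 2 remain valid, with constants depending on $\beta_1$. In particular, the critical SNR is $\Theta(\kappa^{3/4})$.*

*Proof.* See Appendix C.

The corresponding assumption in [1] bounds the average over devices. It implies ours with both coefficients multiplied by $N$.

### B. Multiple Local Updates

**Theorem 3 (Critical SNR with Different Hessians).** *For $E\ge2$, the critical SNR under Assumption 1 is $\Theta(\kappa)$. There is a quadratic instance on which, for $\Gamma\le c\kappa$ and any schedule, the run diverges unless $m_t=0$ for all $t$.*

*Proof.* See Appendix D.

**Remark 4.** With two or more local updates and unrestricted heterogeneity, the constant rate $\eta_t=1$ is therefore optimal for stability up to a constant factor, among all schedules.

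## VI. Discussions

### A. Extension to Stochastic Gradients and Fading

The divergence proofs in Appendix D use only the conditional mean of $\bar z^t$ and a lower bound on the aggregation MSE. They therefore also apply to unbiased stochastic gradients of finite variance.

Under channel inversion with squared gains in $[\gamma_-,\gamma_+]$, the MSE lies between $\nu m_t/\gamma_+$ and $\nu m_t/\gamma_-$. The stability statements then hold with $\gamma_-\Gamma$ in place of $\Gamma$, and the divergence statements with $\gamma_+\Gamma$.

### B. Scope of the Results

The bounds are worst-case and in mean square. The hard instances have dimension $\mathcal O(\kappa\log\kappa)$, and the constants are not optimized. The accuracy in Theorem 2 is attained at the ends of periods. Within a period the error is bounded but can be much larger.

As in [1], one learning rate serves all $E$ updates of a round. If the rate could vary within a round, setting all but one of the rates to zero would recover the case $E=1$.

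## VII. Concluding Remarks

We determined when a learning-rate schedule can keep AirFedModel stable. The main conclusions are as follows.

- Learning rate decay makes AirFedModel diverge at every finite SNR.
- On least squares with one local update and bounded dissimilarity, padded long steps lower the critical SNR from order $\kappa$ to order $\kappa^{3/4}$. No schedule does better.
- Local updates reduce this gain when the Hessians agree, and remove it when they may differ.

For $E=1$ and the full class of Assumption 1, our results place the critical SNR between orders $\kappa^{3/4}$ and $\kappa$. Its exact order remains open.

## Appendix A: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

Let $L_j$ be the Lagrange basis at the nodes, so that $q(-x)=\sum_jL_j(-x)q(\lambda_j)$. The sign of $L_j(-x)$ is $(-1)^j$. The polynomial $T_M\big((1+\omega-2\lambda)/(1-\omega)\big)$, where $T_M$ is the Chebyshev polynomial, equals $(-1)^j$ at $\lambda_j$. Hence
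$$\sum_j|L_j(-x)|=T_M(1+y),\qquad y=\frac{2(x+\omega)}{1-\omega}\le8x.$$
Since $\cosh s\ge1+s^2/2$, we have $T_M(1+y)\le e^{M\sqrt{2y}}\le e^{4M\sqrt x}$. Take $\rho_j$ proportional to $|L_j(-x)|$. ∎

### B. Proof of Lemma 2

We have $g^++g^-=g^+g^-=4g$ and $1\le g^-\le2\le g^+\le4g$. The map $\tau(\lambda)=4\lambda(1-\lambda)$ sends $[0,1]$ to itself, and
$$(1-g^+\lambda)(1-g^-\lambda)=1-g\tau(\lambda).$$
By induction, $\mathcal S_j(g)$ has sum $4^jg$ and product $1-g\tau^j(\lambda)$, where $\tau^j$ is the $j$-th iterate. This gives the sum of the core list.

*Part (i).* Put $\Pi_j=\prod_{i<j}(1-\tau^i(\lambda))\in[0,1]$, so the core list has product $\Pi_J$. Since $\tau^j(\lambda)=4^j\lambda\Pi_j$, we have $\Pi_{j+1}=\Pi_j(1-4^j\lambda\Pi_j)$. Unless $\Pi_{j+1}=0$, this gives $1/\Pi_{j+1}\ge1/\Pi_j+4^j\lambda$. Hence
$$\Pi_J\le\frac1{1+(K^2-1)\lambda/3}\le\frac1{1+K^2\lambda/4}\le1-\frac{\psi(\lambda)}5.$$

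*Part (ii).* If $g\le2$, the product of $\mathcal S_j(g)$ has modulus at most $1$. A proper suffix of any $\mathcal S_j(g)$ is either a suffix of $\mathcal S_{j-1}(g^-)$, or a proper suffix of $\mathcal S_{j-1}(g^+)$ followed by all of $\mathcal S_{j-1}(g^-)$. As $g^-\le2$, induction shows that its product also has modulus at most $1$. Part (ii) follows.

*Part (iii).* Let $g'$ be an entry of $\mathcal S_j(g)$, and let $q$ be the product of the entries before it. We claim that $g'|q|\le4^jg$. This is clear for $j=0$. In the first half of the list, induction gives the bound $4^{j-1}g^+\le4^jg$. The product of the first half has modulus at most $g^+$, so in the second half induction gives $g^+4^{j-1}g^-=4^jg$.

Thus $|q(1-g'\lambda)|\le\max\{|q|,4^jg\lambda\}$, and every prefix has product of modulus at most $\max\{1,4^jg\lambda\}$. Also $g^+-\frac23\ge4(g-\frac23)$, so the first entry of $\mathcal S_j(g)$ is at least $4^jg/3$. This proves (iii) for prefixes of $\mathcal S_j(g)$.

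Any other run in $\mathcal S_j(g)$ either lies in one half, where induction applies, or is a proper suffix of the first half followed by a prefix of the second. Such a suffix contributes a factor of modulus at most $1$. Finally, a run in the core list consists of suffixes of lists $\mathcal S_j(1)$, which also contribute at most $1$, followed by a run inside one such list. ∎

## Appendix B: Proof of Proposition 1

Let $V_t$ be the total variance of $\theta^t$, which is half the mean squared distance between two independent copies. The map $\theta^{t-1}\mapsto\bar z^t-\theta^{t-1}$ is Lipschitz with constant $l_t=(1+\eta_t)^E-1$. Once $l_t<1$,
$$V_t=\operatorname{Var}(\bar z^t)+\nu m_t\ge(1+\nu)\operatorname{Var}(\bar z^t)\ge(1+\nu)(1-l_t)^2V_{t-1}.$$
Since $l_t\to0$ and $V_t\ge\nu m_t$, part (a) follows.

For $\eta_t=1$, each local step is a $(1-\mu)$-contraction, so $\|z_n^t\|\le(1-\mu)^E\|\theta^{t-1}\|+\text{const}$. Also $\mathbb E\|\theta^t\|^2\le(1+\nu)m_t$. The run is therefore stable if $(1+\nu)(1-\mu)^{2E}<1$, which holds for $\nu\le2E\mu$.

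For $H=\mu I$, $\eta_t\le2$ and $\nu\ge8E\mu$, the variance recursion gives $V_t\ge(1+8E\mu)(1-4E\mu)V_{t-1}$. The factor exceeds $1$ for $\kappa>8E$. ∎

## Appendix C: Upper Bounds

### A. Proof of Lemma 3

All second moments are finite, because the right side of (1) grows at most linearly in $\theta^{t-1}$.

*Step 1: bounds on the products.* Let $t_k$ be the round that uses $g_k$. If the interval $(s,t]$ contains no core entry, then $|p_{s,t}|\le1$. Otherwise let $g_k$ be its largest core entry.

If the interval contains at least $\ell_k$ padding rounds, Lemma 2(iii) gives
$$|p_{s,t}(\lambda)|\le\max\{1,3g_k\lambda e^{-\ell_k\lambda}\}\le2K.\tag{7}$$
If it contains fewer, then $s=t_k-1-i$ and $t=t_k+j$ with $i,j\ge0$ and $i+j<\ell_k$. Call such a pair $(s,t)$ *short*. For a short pair,
$$p_{s,t}(\lambda)^{2E}\le1+g_k^{2E}\lambda^2(1-\lambda)^{2(i+j)}.$$
Now $\sum_{i,j\ge0}\lambda^2(1-\lambda)^{2(i+j)}=(2-\lambda)^{-2}\le1$. Hence
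$$W_{s,t}\le(2K)^{2E}+W'_{s,t},\qquad \sum_{s,t}W'_{s,t}\le\sum_kg_k^{2E}\le K^{4E},\tag{8}$$
where $W'\ge0$ vanishes outside the short pairs.

*Step 2: the total power in one period.* Put
$$S=\sum_{t=1}^Pm_t,\qquad X=\max_{0\le t\le P}\mathbb E\|p_{0,t}(H)^Ee^0\|^2,\qquad U=X+\nu(2K)^{2E}S.$$
By (2) and (8), $Y_t\le U+\nu\sum_sW'_{s,t}m_s$.

If $(s,t)$ is short, round $s$ lies in the padding just before a core entry. Neither $s$ nor $s-1$ is then the second member of a short pair, since second members lie in the intervals $[t_k,t_k+\ell_k-1]$. So $Y_{s-1},Y_s\le U$, and (5) gives $m_s\le2A(1+U)$. Using (6) and (8),
$$\sum_{t=0}^PY_t\le4KU+2A\nu K^{4E}(1+U)\le(4+2A)K(1+U).\tag{9}$$
Put $Z=1+\zeta^2K^{4E-1}$. Summing (5) over the period gives
$$S\le A\Big(8K+\zeta^2K^{4E}+2\sum_{t=0}^PY_t\Big)\le BK(Z+U).$$
Since $2E+1\le4E-1$, condition (6) gives $B\nu K(2K)^{2E}\le1/40$. Moving the resulting multiple of $S$ to the left side, we obtain
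$$S\le2BK(Z+X).\tag{10}$$

*Step 3: contraction.* Let $\Psi=\mathbb E[(e^0)^{\mathsf T}\psi(H)e^0]$. Since $K^2\le\kappa$, we have $\Psi\ge K^2Y_0/\kappa$.

No pair $(0,t)$ is short, so $|p_{0,t}|\le2K$ by Step 1. If $K^2\lambda\le1$, then $|p_{0,t}(\lambda)|\le1$ by Lemma 2(iii), because $3g_k\le K^2$. Therefore $X\le Y_0+(2K)^{2E}\Psi$.

Lemma 2(ii) gives $W_{s,P}\le1$. By (2), Lemma 2(i) and (10),
$$Y_P\le Y_0-\frac\Psi5+2B\nu K\big(Z+Y_0+(2K)^{2E}\Psi\big).$$
By (6), each of $2B\nu KY_0$ and $2B\nu K(2K)^{2E}\Psi$ is at most $\Psi/20$. Thus $Y_P\le Y_0-\Psi/10+2B\nu KZ$, which proves the lemma. ∎

### B. Upper Bound in Theorem 2

Under Assumption 2,
$$z_n^t=\bar z^t-\eta_t\sum_{j<E}(I-\eta_tH)^j\,\nabla F_n(\theta^*).\tag{11}$$
For $\eta_t\ge1$ we have $\|I-\eta_tH\|\le\eta_t$. Also $\mathbb E\|\bar z^t-\theta^*\|^2\le Y_t$. On $\mathcal Q_\zeta$ this gives $m_t\le3(1+Y_t+E^2\zeta^2\eta_t^{2E})$, which is (5) with $A=3E^2$.

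Put $c_1=2^{-4E}c_0^2$. If $\nu\kappa/G>c_1$, take $T=0$. Otherwise let $K$ be the largest power of two not exceeding $\max\{2,c_0G\}$. Then $c_0G/2\le K\le2G$ and $K^2\le\kappa$. Moreover $\nu\le\nu\kappa/G\le c_1$, so
$$\nu K^{4E-1}\le\max\{2^{4E-1}c_1,\ c_0^{4E-1}\}\le c_0,\qquad \nu\kappa\le c_1G\le c_0K.$$
Thus (6) holds, and $Z\le2^{4E}$. Iterating Lemma 3 gives
$$Y_{jP}\le\Big(1-\frac{K^2}{10\kappa}\Big)^jY_0+\frac{20\cdot2^{4E}B\nu\kappa}K,\tag{12}$$
which is $\mathcal O(\nu\kappa/G)$ for large $j$, uniformly over $\mathcal Q_\zeta$. ∎

### C. Proof of Theorem 1(a)

Multiplying $\theta^0$ and all $b_n$ by a positive constant multiplies the whole run by that constant. We may therefore assume that the instance lies in $\mathcal Q_\zeta$ with $\zeta^2=\nu$. For $\Gamma\ge\kappa^{1-1/(4E)}/c_1$,
$$\nu\kappa/G=\max\{\sqrt\kappa/\Gamma,\ \kappa\Gamma^{-4E/(4E-1)}\}\le c_1.$$
So (12) bounds $Y_t$ at the ends of periods, and (9) and (10) bound it in between. ∎

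### D. Proof of Corollary 2

For $E=1$, identity (2) holds with $H$ the average Hessian. We have $z_n^t=\theta^*+e^{t-1}-\eta_t\nabla F_n(\theta^{t-1})$ and $\eta_t\nabla F(\theta^{t-1})=e^{t-1}-(\bar z^t-\theta^*)$. For $\|\theta^*\|\le1$ it follows that
$$m_t\le3\big(1+Y_{t-1}+\zeta^2\eta_t^2+2\beta_1(Y_{t-1}+Y_t)\big).$$
This is (5) with $A=3+6\beta_1$, so both upper bounds carry over. The lower bounds carry over because the new class contains $\mathcal Q_{\zeta/\sqrt2}$. ∎

## Appendix D: Divergence for Every Schedule

### A. A Divergence Criterion

Coordinate $i$ has *multiplier* $r(\eta)$ if $\mathbb E[\bar z_i^t\mid\theta^{t-1}]=r(\eta_t)\theta_i^{t-1}+\text{const}$. Write
$$\alpha(\eta)=(1-\mu\eta)^E,\qquad\gamma(\eta)=(1-\eta)^E.$$

**Lemma 4.** *Let $0<a\le\min\{1,\nu/5\}$ and $2\le h\le\kappa/2$ satisfy $a^2h^{2E-1}\ge4^{E+2}E\mu$. Choose $M$ so large that $ae^{aM/8}\ge8D$, where $D=M+1$.*

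*Consider an instance with $d\le5D$ that has $D$ coordinates with multiplier $\alpha$, another $D$ with multiplier $\gamma$, and another $D$ with multipliers $r_0,\dots,r_M$. For rates $\eta_1,\dots,\eta_M\ge0$ put*
$$\Sigma=\sum_t\min\{\eta_t,h\},\qquad R=\max\Big\{1,\ \max_j\Big|\prod_tr_j(\eta_t)\Big|\Big\}.$$
*Suppose that every choice of these rates satisfies*
$$4E\mu\Sigma\le aM/4+\ln R.\tag{13}$$
*Then for every schedule the run diverges, unless $m_t=0$ for all $t$.*

*Proof.* Let $v_{t,i}=\operatorname{Var}(\theta_i^t)$, and let $V_t$ be the sum of $v_{t,i}$ over the $3D$ coordinates. Put $s_t=D\nu m_t/d\ge am_t$. For a coordinate with multiplier $r$,
$$v_{t,i}=\operatorname{Var}(\bar z_i^t)+s_t/D,\qquad\operatorname{Var}(\bar z_i^t)\ge r(\eta_t)^2v_{t-1,i}.\tag{14}$$
Since $\sum_i\operatorname{Var}(\bar z_i^t)\le m_t$, we have $V_t\le m_t+3s_t\le4s_t/a$. Hence
$$v_{t,i}\ge\frac{aV_t}{4D}\quad\text{for each of the $3D$ coordinates.}\tag{15}$$

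Let $u_t$ be the total variance of the $\alpha$-coordinates. By (15), that of the $\gamma$-coordinates is at least $au_t/4$. So $m_t\ge(\alpha^2+a\gamma^2/4)u_{t-1}$, and (14) gives
$$u_t\ge\chi(\eta_t)u_{t-1},\qquad\chi=(1+a)\alpha^2+\frac{a^2}4\gamma^2.$$
We claim that
$$\ln\chi(\eta)\ge a/2-4E\mu\min\{\eta,h\}.$$
For $\eta\le h$, the first term of $\chi$ suffices, because $\mu\eta\le1/2$. For $\eta\ge h$, the first term is at least $1+a-4E\mu\eta$ by convexity. The second is at least $a^2\eta^{2E}/4^{E+1}\ge4E\mu\eta$. So $\chi\ge1+a$, and the claim holds.

Now consider rounds $s+1,\dots,s+M$. By the claim and (13), $u_{s+M}\ge e^{aM/4}R^{-1}u_s$. If $R\le e^{aM/8}$, then $u_t$ grows over these rounds by a factor of at least $e^{aM/8}$. Otherwise, by (14), one of the $v_{t,i}$ grows by a factor of at least $R^2\ge e^{aM/8}$. In both cases (15) yields
$$V_{s+M}\ge\frac a{4D}e^{aM/8}V_s\ge2V_s.$$
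Once $m_t>0$, we have $u_t>0$ from then on. Hence $V_t$ grows exponentially. ∎

### B. Proof of Theorem 1(b)

Put $h=\kappa^{1/(2E)}$ and $a=C_1\mu\sqrt h$, with $C_1=2^{E+7}E$. Then $a^2h^{2E-1}=C_1^2\mu$. The conditions of Lemma 4 on $a$ and $h$ hold for large $\kappa$ whenever $\Gamma\le\kappa^{1-1/(4E)}/(5C_1)$. Take
$$H=\mu I_D\oplus I_D\oplus\operatorname{diag}(\lambda_0,\dots,\lambda_M),$$
with the nodes of order $M$ on $[\mu,1]$.

The polynomial $q(\lambda)=\prod_{t=1}^M(1-\eta_t\lambda)$ satisfies $|q(\lambda_j)|\le R^{1/E}\le R$. Since $\min\{\eta,h\}\le2h\ln(1+\eta/h)$, Lemma 1 with $x=1/h$ gives
$$\Sigma\le2h\ln q(-1/h)\le8M\sqrt h+2h\ln R.$$
As $32E\mu\sqrt h\le a/4$, and $8E\mu h\le1$ for large $\kappa$, condition (13) holds. ∎

### C. Proof of Theorem 3

The upper bound is Proposition 1(b). For the lower bound, let $\epsilon\in[0,1]$. An *$\epsilon$-block* gives device $n$ the $3\times3$ Hessian $H_n=\mu I+(1-\mu)y_ny_n^{\mathsf T}$, where
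$$y_n=\big(\sqrt\epsilon,\ \sqrt{1-\epsilon}\cos\tfrac{2\pi n}N,\ \sqrt{1-\epsilon}\sin\tfrac{2\pi n}N\big)^{\mathsf T}.$$
Then $(I-\eta H_n)^E=\alpha I+(\gamma-\alpha)y_ny_n^{\mathsf T}$. Averaging over $n$ shows that the first coordinate has multiplier $r_\epsilon=(1-\epsilon)\alpha+\epsilon\gamma$.

*Even $E$.* Use a single $\mu$-block. Convexity gives $\alpha\ge1-E\mu\eta$ and $\gamma\ge1+E(\eta-2)$, so $r_\mu\ge1-2E\mu$ for every $\eta\ge0$. The variance of the first coordinate is thus multiplied in each round by at least $(1+\nu/3)(1-4E\mu)$. This exceeds $1$ when $\nu\ge24E\mu$ and $\kappa>8E$.

*Odd $E\ge3$.* Put $h=\sqrt\kappa$ and $a=640\cdot2^EE\mu$. The conditions of Lemma 4 on $a$ and $h$ hold for large $\kappa$ whenever $\nu\ge5a$. Use the direct sum of $\mu I_D$, $I_D$, and one $\epsilon$-block for each node $\epsilon$ of order $M$ on $[0,1]$, so that $d=5D$. The polynomial $q(\epsilon)=\prod_{t=1}^Mr_\epsilon(\eta_t)$ has degree at most $M$ and modulus at most $R$ at the nodes.

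Fix $u\in[3,h]$ and put $x=4(u-1)^{-E}\in[4\mu^E,1/2]$. We bound the factors $r_{-x}=(1+x)\alpha-x\gamma$ of $q(-x)$, using that odd powers are increasing.

- For $\eta<u$, we have $\alpha\ge\gamma$, so $r_{-x}\ge\alpha\ge e^{-2E\mu\eta}$.
- For $\eta\ge u$, we have $\alpha\ge-\mu^E(\eta-1)^E$, so $r_{-x}\ge(x-2\mu^E)(\eta-1)^E\ge2$.

Let $\mathcal N(u)$ be the number of rates that are at least $u$. Lemma 1 gives
$$\mathcal N(u)\ln2\le2E\mu\Sigma+\ln R+8M(u-1)^{-3/2}.$$
Since $\Sigma=\int_0^h\mathcal N(u)\,du$ and $\mathcal N\le M$, integration yields
$$\Sigma\le20M+2h\ln R+4E\mu h\Sigma.$$
For large $\kappa$ we have $16E\mu h\le1$. Hence $\Sigma\le40M+4h\ln R$, and (13) follows. ∎

## Appendix E: Lower Bound in Theorem 2

Put $\delta=\max\{\nu,\zeta^2\}$ and $x=G^{-2}=\max\{\mu,\delta^{2/(4E-1)}\}$. Let
$$c_2=\frac1{6E(16+10\cdot4^E)},\qquad M=\big\lceil\min\{c_2\kappa/G,\ \Gamma\}\big\rceil.$$
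Since $\kappa/G\ge\sqrt\kappa$ is large and $\Gamma\ge1$, we have $M\le2c_2\kappa/G$ and $\nu M\le2$.

*The instance.* Take the nodes $\lambda_j$ of order $2M$ on $[\mu,1]$, and the weights $\rho_j$ given by Lemma 1 for this $x$. Let $\Lambda$ be diagonal, with $\lambda_j$ repeated $\lceil(2M+1)\rho_j\rceil$ times. Its size is $D\le2(2M+1)$. Set
$$H=\mu I_D\oplus I_D\oplus\Lambda,\qquad d=3D,\qquad\theta^*=d^{-1/2}(1,\dots,1)^{\mathsf T}.$$
Each $\lambda_j$ makes up a fraction at least $\rho_j/6$ of the spectrum. Let $\Pi$ project onto the second block. Let $\nabla F_1(\theta^*)=-\nabla F_2(\theta^*)$ be a vector of norm $\zeta$ in that block, and let the other local gradients vanish at $\theta^*$.

Fix a schedule and a horizon $T$, and write $\varepsilon=Y_T$. It suffices to show that $\varepsilon>\nu M/216$. Suppose instead that $\varepsilon\le\nu M/216$, so that also $\varepsilon\le1/108$.

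*Step 1: a final window of rounds.* Let $q_s=|p_{s,T}(\mu)|^E$. Then $q_T=1$, and (2) gives $q_0\le\sqrt{3\varepsilon}\le1/6$. Let $s_0$ be the last index with $q_{s_0}<1/2$, and let $\mathcal T=\{s_0+1,\dots,T\}$. Since $q_{s_0}\ge1-E\mu\sum_{s\in\mathcal T}\eta_s$,
$$\sum_{s\in\mathcal T}\eta_s\ge\frac\kappa{2E}.\tag{16}$$
For every $s\ge1$,
$$m_s\ge\|\mathbb E\bar z^s\|^2=\tfrac1d\operatorname{tr}\big(I-p_{0,s}(H)^E\big)^2.\tag{17}$$
For $s\in\mathcal T$ we have $|p_{0,s}(\mu)|^E=q_0/q_s\le1/2$, so $m_s\ge1/12$. Also $W_{s,T}\ge q_s^2/3\ge1/12$. By (2),
$$\frac{|\mathcal T|}{12}\le\sum_{s\in\mathcal T}m_s\le\frac{12\varepsilon}\nu.\tag{18}$$
So far we have used only $\varepsilon\le1/108$. If all rates are at most $2$, then (16) and (18) give $\varepsilon\ge\nu\kappa/(576E)$, which proves the bound in Remark 3.

Under our supposition, (18) gives $\sum_{s\in\mathcal T}m_s\le M/18$ and $|\mathcal T|\le M$.

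*Step 2: long steps cost power.* For $s\ge1$,
$$\mathbb E\|\Pi e^s\|^2\ge\frac\nu3\,\mathbb E\big[\|\Pi(\bar z^s-\theta^*)\|^2+\|\Pi\bar z^s\|^2\big]\ge\frac\nu6\|\Pi\theta^*\|^2=\frac\nu{18}.$$
The final bound also holds for $s=0$.

Let $s\in\mathcal T$ and $\gamma_s=(1-\eta_s)^E$. From $\gamma_s\Pi e^{s-1}=\Pi\bar z^s-\Pi\theta^*$ we get
$$\gamma_s^2\,\nu/18\le2m_s+2/3\le10m_s.$$
By (11), $\|z_1^s-z_2^s\|=2\zeta|1-\gamma_s|$. Hence $\zeta^2(1-\gamma_s)^2\le m_s$, and $\zeta^2\gamma_s^2\le2m_s+2\le26m_s$. Together these give $\delta\max\{1,\gamma_s^2\}\le180m_s$. Since $\eta_s^{2E}\le4^E\max\{1,\gamma_s^2\}$,
$$\delta\sum_{s\in\mathcal T}\eta_s^{2E}\le10\cdot4^EM.\tag{19}$$

*Step 3: the window is constrained by the whole spectrum.* Let $\langle f\rangle$ be the average of $|f|$ over the eigenvalues of $H$. By (17) and the Cauchy–Schwarz inequality,
$$m_sW_{s,T}\ge\big\langle(1-p_{0,s}^E)p_{s,T}^E\big\rangle^2=\big\langle p_{s,T}^E-p_{0,T}^E\big\rangle^2.$$
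By (2), $\langle p_{0,T}^E\rangle^2\le\varepsilon$. So $\langle p_{s,T}^E\rangle^2\le2m_sW_{s,T}+2\varepsilon$ for $s\ge1$.

Put $Q_k=p_{\max\{T-k,0\},T}$, which has degree at most $k$. Summing and using (2) again,
$$\sum_{k=M+1}^{2M}\langle Q_k^E\rangle^2\le\frac{2\varepsilon}\nu+2M\varepsilon\le\frac{6\varepsilon}\nu\le\frac M{36}.$$
Some $k\in(M,2M]$ therefore has $\langle Q_k^E\rangle\le1/6$. Then $\sum_j\rho_j|Q_k(\lambda_j)|^E\le1$, and Jensen's inequality gives $\sum_j\rho_j|Q_k(\lambda_j)|\le1$. By Lemma 1, $Q_k(-x)\le e^{8M\sqrt x}$.

Every factor of $Q_k(-x)$ is at least $1$. Since $|\mathcal T|\le M$, these factors include those of $\mathcal T$. Hence
$$\sum_{s\in\mathcal T}\ln(1+x\eta_s)\le8M\sqrt x.\tag{20}$$

*Step 4: contradiction.* If $x=\mu$, then (16) and (20) give $1/(4E)\le\ln(1+1/(2E))\le8M/\sqrt\kappa$. Thus $M\ge\kappa/(32EG)$.

Otherwise $x^{2E}=\delta\sqrt x$. Apply $y\le2\ln(1+y)+y^{2E}$, valid for all $y\ge0$, to $y=x\eta_s$, and sum over $\mathcal T$. By (16), (19) and (20),
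$$\frac{x\kappa}{2E}\le(16+10\cdot4^E)M\sqrt x.$$
In both cases $M\ge3c_2\kappa/G$, which contradicts $M\le2c_2\kappa/G$. Therefore
$$Y_T>\frac{\nu M}{216}\ge\frac1{216}\min\Big\{\frac{c_2\kappa}{\Gamma G},\,1\Big\}.\qquad∎$$
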